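# Reliable Anytime Skeleton Learning under Arbitrary Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Skeleton Learning (SL) recovers the adjacencies of a Bayesian network from data. Functional Dependencies (FDs) break the faithfulness assumption on which SL usually rests. The REAL algorithm of Ding et al. (2020) handles FDs with one determining variable, and returns a graph that is Markovian and edge-minimal. Such a graph can still contain false edges and miss true independences. We present BlockGrow, an anytime algorithm for FDs of any arity, including cyclic FDs and FDs that run from effect to cause. We assume that every independence follows from the true graph together with the FDs, and that each non-deterministic variable has at most $k$ parents. We prove that BlockGrow returns an edge-minimal graph that, given the FDs, has exactly the true model. This graph has the fewest parameters of any Markovian graph, and no reported edge is ever withdrawn. For $d$ variables and fixed $k$, BlockGrow takes polynomial time and $(1+o(1))\binom dk\binom{d-k}2$ independence tests. We show that this number is optimal for deterministic algorithms, including the leading constant.

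## Introduction

SL is the usual first step of causal discovery. In tabular data, some columns are often functions of others. These FDs create independences that d-separation does not predict, and standard algorithms then delete true edges.

Ding et al. (2020) treat FDs $X\to Z$ in which $X$ is a single variable. They learn a Directed Acyclic Graph (DAG) on the roots of the FD graph and attach each remaining variable to a root that determines it. Their Theorems 3 and 5 show that, if the roots satisfy faithfulness, the result is *harmonious*: the distribution is Markovian to it and to none of its proper subgraphs.

Three difficulties remain. First, FDs with several determining variables are excluded because of the cost of finding them. Second, even single-variable FDs can make the roots unfaithful. Third, a harmonious DAG need not resemble the true one, since every ordering of the variables yields a harmonious DAG. Later work allows several determining variables, but its guarantee relies on exact score-based search, which is exponential in the worst case (Li et al. 2024).

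This paper addresses all three by working with sets of variables that are closed under the FDs. BlockGrow uses low-order tests to recognize a closed set that can safely be generated next, and then commits to it. Our contributions are as follows.

1. We extend the consistency theorem of REAL to arbitrary FDs and strengthen its conclusion from harmony to recovery of the true model. The running time is polynomial, and its exponent does not depend on the arity of the FDs (Theorem 1).
2. We prove reliability. Every reported edge is final, and the adjacencies among variables that no FD determines are exactly the true ones (Theorem 1).
3. We characterize when two DAGs are equivalent given arbitrary FDs (Corollary 1).
4. We prove a matching lower bound on the number of tests (Theorem 2), and a finite-sample guarantee when all in-degrees are bounded (Theorem 3).

## Approach

### Preliminaries

Let $P$ be a distribution on a set $\mathcal V$ of $d$ finite-valued variables. Juxtaposition denotes union, and $[j]=\{1,\dots,j\}$. For possibly overlapping sets, $A\perp B\mid S$ means $I(A;B\mid S)=0$. In particular, $x\perp x\mid S$ is the FD $S\to x$. A *test* asks whether one such statement holds in $P$.

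**Closure.** The set $\mathrm{cl}(S)$ consists of all variables that are functions of $S$ under $P$. A set is *closed* if it equals its closure. A variable $x$ is *undetermined* if $x\notin\mathrm{cl}(\mathcal V\setminus x)$.

**Stochastic variables.** In a DAG, $\mathrm{pa}(v)$ is the parent set of $v$, and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. We call $v$ *deterministic* if $v\in\mathrm{cl}(\mathrm{pa}(v))$, and *stochastic* otherwise.

**Parameters.** Let $\Omega$ be the support of $P$ and $\Omega_X$ its projection on $X$. A DAG to which $P$ is Markovian has $\sum_v(|\Omega_{\mathrm{fa}(v)}|-|\Omega_{\mathrm{pa}(v)}|)$ *parameters*. These are the free nonzero entries of its conditional tables.

All proofs are in the supplementary material after the references.

### Approach Overview

We first state a faithfulness assumption that tolerates every independence caused by FDs. We then replace a DAG by a sequence of pairs of closed sets, called blocks, and show that independences respect these blocks. This gives a local check for a candidate block. Any candidate that passes can be extended to the next block of an equivalent sequence, so the algorithm never backtracks.

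### Faithfulness up to FDs

Two examples show the limits of learning on the roots.

*Shared attribute.* Let $X_i=(Z,\varepsilon_i)$ for $i=1,2,3$, where $Z$ and the $\varepsilon_i$ are independent fair bits. The true DAG is a star with center $Z$. The roots $X_i$ are dependent, yet any two are independent given the third. They are therefore faithful to no DAG.

*Mediating attribute.* Let $X\to Z\to Y$, where $Z$ is a proper coarsening of $X$ and $Y$ is a noisy effect of $Z$. REAL returns the edges $X$–$Z$ and $X$–$Y$. The second edge is false, and $X\perp Y\mid Z$ is lost.

Both examples satisfy the following assumption.

**Definition 1 (FD-faithfulness).** The *model* $\mathcal M(G)$ of a DAG $G$ consists of all distributions on $\mathcal V$, with any finite value sets, that are Markovian to $G$ and satisfy every FD of $P$. We say that $P$ is *FD-faithful* to $G$ if $P\in\mathcal M(G)$ and every statement $A\perp B\mid S$ true in $P$ holds throughout $\mathcal M(G)$.

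Without FDs this is ordinary faithfulness. It is implied by faithfulness to any separation rule that is sound for $\mathcal M(G)$, such as D-separation (Geiger, Verma and Pearl 1990). It also permits independences that D-separation misses. For example, suppose $A\to C\leftarrow B$, where $C$ is the composite key $(f(A),g(B))$ and $f(A)$ and $g(B)$ are also columns. Then $A\perp B$ and the FDs imply $A\perp B\mid C$.

The assumption excludes no compatible combination of a graph and FDs.

**Lemma 1.** If $P$ is Markovian to $G$, some $P^*$ with exactly the same FDs is FD-faithful to $G$. So is almost every distribution that is Markovian to $G$ and has the support of $P^*$. ■

All DAGs to which $P$ is FD-faithful have the same model, and any of them could have generated $P$. The goal is thus a harmonious $H$ with $\mathcal M(H)=\mathcal M(G)$. Unless stated otherwise, $P$ is FD-faithful to $G$ from now on.

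### Block Schemes

**Definition 2 (scheme).** A *scheme* is a sequence of *blocks* $(R_j,E_j)$, $j\in[d]$, of closed sets such that
$$R_j\subseteq E_j\cap D_{j-1}\quad\text{and}\quad D_d=\mathcal V,\qquad\text{where } D_j=\mathrm{cl}(E_1\cdots E_j).$$
We call $E_j$ the *top* of block $j$, and call the block *active* if $R_j\ne E_j$. The *signature* is the formal sum $\sum_j(\langle E_j\rangle-\langle R_j\rangle)$.

A topologically ordered DAG gives the scheme with blocks $(\mathrm{cl}(\mathrm{pa}(v)),\mathrm{cl}(\mathrm{fa}(v)))$. We write $\mathrm{sig}(G)$ for the signature obtained from $G$. A scheme is *exact* if its signature is $\mathrm{sig}(G)$.

**Lemma 2.** Let $P$ be any distribution and fix an exact scheme. A distribution satisfying the FDs of $P$ lies in $\mathcal M(G)$ if and only if it satisfies $E_j\perp D_{j-1}\mid R_j$ for all $j$. ■

A variable may be computable from several different sets, so we define ancestry through what a block can change. Fix an exact scheme. A *response* $\sigma_j$ maps each value in $\Omega_{R_j}$ to an extension in $\Omega_{E_j}$. Applying responses $\sigma_1,\dots,\sigma_d$ in order, and filling in determined variables, produces an outcome in $\Omega$.

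**Definition 3 (ancestors).** Let $J(X)$ be the set of $j$ such that, for some choice of responses, changing only $\sigma_j$ changes the outcome on $X$. Let $\mathrm{An}(X)$ be the smallest set that contains $J(X)$ and contains $J(E_j)$ whenever it contains $j$. For an index set $K$, write $E_K=\bigcup_{j\in K}E_j$.

The next lemma replaces reasoning about paths.

**Lemma 3 (splitting).** If $A\perp B\mid S$, then $\mathrm{An}(ABS)$ splits into disjoint sets $K_1,K_2$ such that
$$AE_{K_1}\perp BE_{K_2}\mid S,\qquad \mathrm{An}(A)\setminus\mathrm{An}(S)\subseteq K_1,\qquad \mathrm{An}(B)\setminus\mathrm{An}(S)\subseteq K_2.\quad ■$$

**Lemma 4 (composition).** If $A\perp B\mid S$ and $A\perp B'\mid S$, then $A\perp BB'\mid S$. ■

### Block Growing

For $|S|\le k$, define
$$\Delta(T\mid S)=\{x\in\mathcal V: x\not\perp z\mid S\text{ for some }z\in T\}.$$
These sets are read from a table of pairwise tests of order at most $k$. By Lemma 4, $T\perp X\mid S$ holds exactly when $X\cap\Delta(T\mid S)=\emptyset$.

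**Definition 4 (admissible).** Let $U$ be the set of variables placed so far. A pair $(Q,T)$ with $Q\subseteq U\cap T$ and $|Q|\le k$ is *admissible* if:

- **(A1)** $\Delta(T\mid Q)$ is nonempty and disjoint from $U$;
- **(A2)** for every $R$ with $|R|\le k$ and every $y\in\Delta(T\mid Q)\cap\Delta(T\mid R)$, we have $\Delta(T\mid R)\subseteq\Delta(y\mid R)$.

Condition (A2) says that a variable downstream of $T$, unless screened off from $T$, inherits all dependences of $T$.

**Lemma 5 (completeness).** Let $(R_j,E_j)$ be a block of an exact scheme with $U\subseteq D_{j-1}$. Let $Q\subseteq U$ satisfy $|Q|\le k$ and $\mathrm{cl}(Q)=R_j$. Then $(Q,T)$ is admissible whenever $Q\subseteq T\subseteq E_j$ and $T\not\subseteq R_j$. ■

**Lemma 6 (soundness).** Take an exact scheme with $\mathrm{cl}(U)=D_t$. Suppose that $R_j$ is the closure of at most $k$ variables for each active $j>t$. Let $(Q,T)$ be admissible, and let $j_0<\dots<j_r$ be the elements of $\mathrm{An}(T)\setminus[t]$. Then $R_{j_0}=\mathrm{cl}(Q)$ and $T\subseteq E_{j_r}$. Moreover, deleting these blocks and inserting
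$$(R_{j_0},E_{j_r}),\ (R_{j_r},E_{j_{r-1}}),\ \dots,\ (R_{j_1},E_{j_0})$$
directly after block $t$ gives an exact scheme. ■

Thus an admissible pair always extends to a valid next block. Algorithm 1 grows the pair until it fills that block. Tests are performed on demand and cached.

```
Algorithm 1  BlockGrow
Input: variable set V, bound k
1: U ← ∅;  H ← empty graph
2: loop
3:     foreach v in cl(U) \ U:  Place(v, U)
4:     if U = V: return H
5:     choose Q, v with (Q, Q ∪ {v}) admissible;  T ← Q ∪ {v}
6:     foreach x not in T: if (Q, T ∪ {x}) is admissible, add x to T
7:     Π ← Q
8:     foreach z in T \ U:  Place(z, Π);  add z to Π

Procedure Place(v, Π)
1: if v ∈ cl(Π): pa_H(v) ← a minimal subset of Π that determines v
2: else:         pa_H(v) ← a minimal subset of Π with closure cl(Π)
3: add v to U and report the edges into v
```

Here "minimal" refers to inclusion, so one pass of deletions suffices.

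**Theorem 1 (consistency and reliability).** Let $k\ge1$. Let $P$ be FD-faithful to a DAG $G$ whose stochastic variables have at most $k$ parents. With correct tests, BlockGrow returns a DAG $H$ such that:

- **(a)** $H$ is harmonious, $\mathrm{sig}(H)=\mathrm{sig}(G)$ and $\mathcal M(H)=\mathcal M(G)$.
- **(b)** $H$ has the fewest parameters among all DAGs to which $P$ is Markovian.
- **(c)** Every reported edge belongs to $H$. Two undetermined variables are adjacent in $H$ if and only if they are adjacent in $G$.
- **(d)** For fixed $k$, the run takes $\binom dk\binom{d-k}2+O(d^{k+1})$ tests and $O(d^{2k+3})$ time, counting each test as one step. ■

The FDs are not given to the algorithm, and deterministic variables may have any number of parents. The theorem also yields a criterion for equivalence.

**Corollary 1 (equivalence).** Let $P$ be any distribution Markovian to both $G$ and $G'$. Then $\mathcal M(G)=\mathcal M(G')$ if and only if $\mathrm{sig}(G)=\mathrm{sig}(G')$. ■

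The hypothesis of Ding et al. allows accidental independences involving non-root variables, so it is not contained in ours. A classical safeguard (Verma and Pearl 1988) retains their conclusion in every case. Before line 3 of Place, reset $\mathrm{pa}_H(v)$ to $U$ if $v\not\perp U\mid\mathrm{pa}_H(v)$. Then delete parents one at a time while $v\perp U\mid\mathrm{pa}_H(v)$ is preserved. If line 5 of BlockGrow finds no pair, call Place$(v,U)$ for any $v\notin U$ and restart the loop.

**Corollary 2.** With this safeguard, which costs $O(d^2)$ tests, the output is harmonious for every distribution. Under the hypothesis of Theorem 1 the output is unchanged. ■

## Evaluation

Our evaluation is theoretical; we report no experiments.

### Number of Tests

**Theorem 2 (optimality).** Let $k\ge1$ and $d\ge k+2$. Suppose a deterministic algorithm sees only test answers and returns a DAG with model $\mathcal M(G)$ on every input covered by Theorem 1. Then it makes at least $\binom dk\binom{d-k}2-1$ tests on some such input. This holds even if it may test sets of any size and is told all FDs. ■

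### Finite Data

The FD tests of BlockGrow may involve many variables. A *local version* avoids this through two changes:

- Line 3 repeatedly calls Place$(v,\Pi)$ while some $v\notin U$ is determined by some $\Pi\subseteq U$ with $|\Pi|\le k+1$.
- Before line 7, $T$ is replaced by a subset of at most $k+1$ variables with the same closure.

The *gap* of a test $x\perp y\mid S$, where $x=y$ is allowed, is
$$\max_{a,b,s}\big|P(x{=}a,y{=}b,s)P(s)-P(x{=}a,s)P(y{=}b,s)\big|.$$

**Theorem 3 (finite data).** Assume the hypothesis of Theorem 1, and let the deterministic variables of $G$ have at most $k+1$ parents. Then the local version satisfies (a)–(c) and returns a DAG of in-degree at most $2k$. It uses $O(d^{k+2})$ tests, each on at most $2k+1$ variables.

Suppose also that each variable has at most $c$ values, and that each nonzero gap on at most $2k+1$ variables is at least $\gamma$. Declare independence when the empirical gap is below $\gamma/2$. Then these conclusions hold with probability at least $1-\delta$, given
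$$N\ge41\gamma^{-2}\big((2k+1)\ln(cd+1)+\ln(2/\delta)\big)$$
independent records. ■

## Related Work

The starting point of this paper is Ding et al. (2020), who introduced harmony and the reliability requirement. Ma et al. (2023) extend the treatment of single-variable FDs to latent confounders. Luo (2006), Lemeire et al. (2012) and Mabrouk et al. (2014) add rules for deterministic relations to independence-based or hybrid search.

The closest result for general deterministic relations is by Li et al. (2024). Under a sparsest-representation assumption, they use exact score-based search to identify the structure outside the deterministic clusters and the links into them. We know of no earlier polynomial-time guarantee of model recovery under arbitrary FDs.

Under ordinary faithfulness, Shiragur, Zhang and Uhler (2024) and Franquesa Monés, Zhang and Uhler (2026) also grow an ancestrally closed set. The latter use $d^{O(s)}$ tests, where $s$ is the largest undirected clique size in the essential graph, and prove a $2^{\Omega(s)}$ lower bound. Their analysis rests on d-separation. Hiding a single independence is the lower-bound technique of Zhang, Shiragur and Uhler (2024). Theorem 2 combines it with a Reed–Solomon code.

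Several of our tools are classical. The signature is, up to sign and constant terms, the standard imset of Studený (2005) with each set replaced by its closure. The proof of Theorem 1(c) reads off an entry of the characteristic imset (Studený, Hemmecke and Lindner 2010). Responses come from Balke and Pearl (1994). Lemma 1 combines the product construction of Geiger and Pearl (1993) with the genericity argument of Meek (1995). Lemma 3 generalizes the necessity part of the moralization criterion (Lauritzen et al. 1990), and the rearrangement in Lemma 6 is modeled on re-rooting a junction tree.

## Conclusions

BlockGrow recovers the true model under arbitrary FDs, reports only final edges, and uses an asymptotically optimal number of tests. It needs the bound $k$ as input. Latent confounders, and independences caused by FDs that hold only in part of the data, remain outside its guarantee.

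## Supplementary Material: Proofs

We use symmetry, decomposition, weak union and contraction, which hold in every distribution. We freely replace sets by their closures. We also use the rule

**(C)** If $X\subseteq\mathrm{cl}(YZ)$ and $X\perp Z\mid Y$, then $X\subseteq\mathrm{cl}(Y)$.

It holds because $h(X\mid Y)=h(X\mid YZ)=0$, where $h$ denotes entropy.

In a *product* of distributions on $\mathcal V$, each variable is the tuple of its values in independent draws from the factors. Conditional mutual information adds over factors. Hence a statement holds in a product exactly when it holds in every factor.

### Proof of Lemma 1

For each of the finitely many statements that fail somewhere in $\mathcal M(G)$, choose a member where it fails. Let $P^*$ be the product of $P$ and these members. Then $P^*\in\mathcal M(G)$, it has the same FDs as $P$, and it violates all those statements.

On the support of $P^*$, each such statement requires a polynomial in the table entries to vanish, and this polynomial can be chosen nonzero at $P^*$. Its zero set has measure zero. ■

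### Proof of Lemma 2

The FDs give $h(X)=h(\mathrm{cl}(X))$. Therefore
$$I(E_j;D_{j-1}\mid R_j)=h(E_j)-h(R_j)+h(D_{j-1})-h(D_j).$$
The sum over $j$ is $\sum_j(h(E_j)-h(R_j))-h(\mathcal V)$, which depends on the scheme only through its signature. All terms are nonnegative, so they vanish for one exact scheme exactly when they vanish for all. For the scheme of $G$, their vanishing is the Markov factorization. ■

### Properties of Responses

Fix an exact scheme. By Lemma 2, a value in $\Omega_{D_{j-1}}$ and a value in $\Omega_{E_j}$ that agree on $R_j$ have positive joint probability. Together they determine a value in $\Omega_{D_j}$, so outcomes are well defined. If all $\sigma_j(\rho)$ are drawn independently from $P(E_j\mid R_j=\rho)$, the outcome has law $P$.

Changing one response at a time shows that the outcome on $X$ is a function of $(\sigma_j)_{j\in J(X)}$. Both $J$ and $\mathrm{An}$ preserve unions and are unchanged by closure. We need four facts.

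**(F1)** $X\subseteq\mathrm{cl}(E_{J(X)})$. Indeed, two points of $\Omega$ that agree on $E_{J(X)}$ can be produced using the same $\sigma_j$ for all $j\in J(X)$.

**(F2)** If $X\subseteq D_j$, then $\mathrm{An}(X)\subseteq[j]$ by construction. If $J(X)\subseteq[j]$, then $X\subseteq D_j$ by (F1).

**(F3)** Every index in $\mathrm{An}(X)$ is active, because an inactive block has only one response. If $y\in E_j\setminus R_j$, then $j\in J(y)$, because some attainable value of $R_j$ has two extensions that differ on $y$.

**(F4)** If $j\notin J(X)$, then $E_j\perp X\mid R_j$. Indeed, $(X,R_j)$ is independent of $\sigma_j$, and $E_j=\sigma_j(R_j)$.

### Proof of Lemma 3

We first prove two claims about any true statement $A\perp B\mid S$.

1. If $j\in J(A)\setminus J(S)$, then $AE_j\perp B\mid S$.
2. If $j\in J(S)$, then $AE_j\perp B\mid S$ or $A\perp BE_j\mid S$.

*Construction.* Choose two sequences of responses that differ only at $j$. Choose them so that their outcomes $\omega^0,\omega^1$ differ on $A$ for claim 1, and on $S$ for claim 2. Take any $P'\in\mathcal M(G)$ and any set $\Phi$ of values of $E_j$ under $P'$. Draw $\omega\sim P'$ and let $\beta$ be the indicator of $\omega_{E_j}\in\Phi$. Give each variable $x$ the new value $(\omega_x,\omega^\beta_x)$, and call the resulting law $P''$.

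We check that $P''\in\mathcal M(G)$. The FDs hold in both coordinates, so it remains to verify the condition of Lemma 2 for each block $i$.

- For $i<j$, the second coordinate is constant on $D_i$.
- For $i=j$, the second coordinate is constant on $D_{j-1}$, and $\beta$ is a function of $\omega_{E_j}$.
- For $i>j$, the new value of $D_{i-1}$ carries the same information as $\omega_{D_{i-1}}$. Given it, the law of $\omega_{E_i}$ depends only on $\omega_{R_i}$. Also $\omega^\beta_{E_i}=\sigma_i(\omega^\beta_{R_i})$, with the same $\sigma_i$ for both values of $\beta$.

By FD-faithfulness, $A\perp B\mid S$ holds in $P''$.

*Claim 1.* The new $A$ reveals $\beta$, while the second coordinate of $S$ is constant. Take $P'=P$ and $\Phi=\{e\}$. This gives $P(a,e,b\mid s)=P(a,e\mid s)P(b\mid s)$ for every $e$, as required.

*Claim 2.* The new $S$ reveals $\beta$. So under $P'$, the sets $A$ and $B$ are independent given $S=s$ and $E_j\in\Phi$. Singletons $\Phi$ give $A\perp B\mid SE_j$.

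Suppose both conclusions fail. By contraction, $A\not\perp E_j\mid S$ and $B\not\perp E_j\mid S$. So there are values of positive probability with
$$P(A\mid s_1,e_1)\ne P(A\mid s_1,e_1'),\qquad P(B\mid s_2,e_2)\ne P(B\mid s_2,e_2').$$
Let $P'$ be the product of two copies of $P$. Take $s=(s_1,s_2)$ and $\Phi=\{(e_1,e_2),(e_1',e_2')\}$. The conditional law of $(A,B)$ has the form
$$\lambda\,\alpha\otimes\mu+(1-\lambda)\,\alpha'\otimes\mu',\qquad 0<\lambda<1,\quad \alpha\ne\alpha',\quad \mu\ne\mu'.$$
It differs from the product of its marginals by $\lambda(1-\lambda)(\alpha-\alpha')\otimes(\mu-\mu')\ne0$. This is a contradiction.

*Iteration.* Each index in $\mathrm{An}(A)\setminus\mathrm{An}(S)$ ends a chain $i_1\in J(A)$, $i_2\in J(E_{i_1}),\dots$. The chain avoids $\mathrm{An}(S)$, since otherwise its end would lie there. Repeated use of claim 1 adds all these tops to the left side. Likewise, add the tops indexed by $\mathrm{An}(B)\setminus\mathrm{An}(S)$ to the right side. No index $j$ is added twice: that would give $E_j\subseteq\mathrm{cl}(S)$, and so $j\in J(S)$ by (F3).

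Finally, process $\mathrm{An}(S)$ along chains starting in $J(S)$. Each new index lies in $J(S)$ or in $J(E_i)$ for a top already added. Claim 2, claim 1 or the mirror image of claim 1 adds its top to one side. ■

### Proof of Lemma 4

Lemma 3 gives splits with
$$AE_{K_1}\perp BE_{K_2}\mid S,\tag{1}$$
$$AE_{K_1'}\perp B'E_{K_2'}\mid S.\tag{2}$$
Let $K=\mathrm{An}(AS)$. Indices of $\mathrm{An}(B)$ outside $K$ lie in $K_2$. Hence $K_1\subseteq K$ and $K\setminus K_1\subseteq K_2$, and the same holds for the primed sets.

By (2), $A\perp E_{K_1\setminus K_1'}\mid S$. By (1), $A\perp E_{K\setminus K_1}\mid SE_{K_1\setminus K_1'}$. Contraction gives
$$A\perp E_Y\mid S\tag{3}$$
for $Y=K\cap(K_2\cup K_2')$.

We add the indices $j\in(K_2\cup K_2')\setminus K$ to $Y$ in increasing order, preserving (3). By symmetry assume $j\in K_2$, and let $Z=K_2\cap[j-1]\subseteq Y$. By (F1) and (F2), $R_j\subseteq\mathrm{cl}(E_{K_1}E_Z)$. By (1), $R_j\perp E_{K_1}\mid SE_Z$. Rule (C) gives $R_j\subseteq\mathrm{cl}(SE_Y)$.

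Next, $j\notin J(ASE_Y)$, because $j\notin K$ and all previously added indices are smaller than $j$. So (F4) and weak union give $E_j\perp A\mid SE_Y$. Contraction extends (3) to $Y\cup\{j\}$.

At the end $Y=K_2\cup K_2'$. By (F1), (1) and (C), $B\subseteq\mathrm{cl}(SE_{K_2})$. Similarly $B'\subseteq\mathrm{cl}(SE_{K_2'})$. Thus (3) gives $A\perp BB'\mid S$. ■

### Proof of Lemma 5

Any $z\in T\setminus R_j$ lies in $\Delta(T\mid Q)$, and $T\perp U\mid Q$ by Lemma 2. This proves (A1).

For (A2), let $y\in\Delta(T\mid Q)\cap\Delta(T\mid R)$. By (F4), $j\in J(y)$. Suppose $y\perp x\mid R$. Lemma 3 gives $E_j\perp x\mid R$ or $y\perp E_j\mid R$. The second contradicts $y\in\Delta(T\mid R)$. So the first holds, and $x\notin\Delta(T\mid R)$. ■

### Proof of Lemma 6

By (A1) and Lemma 4, $T\perp D_t\mid Q$ and $T\not\subseteq\mathrm{cl}(Q)$. Hence $T\not\subseteq D_t$, and the list $j_0,\dots,j_r$ is nonempty.

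Fix $j=j_i$. This block is active by (F3). Choose $y\in E_j\setminus R_j$, and choose $R$ with $|R|\le k$ and $\mathrm{cl}(R)=R_j$. The index $j$ lies in $\mathrm{An}(y)\cap\mathrm{An}(T)$, and by (F2) it lies in neither $\mathrm{An}(Q)$ nor $\mathrm{An}(R)$. The two sets in Lemma 3 are disjoint, so $y\not\perp T\mid Q$ and $y\not\perp T\mid R$.

By Lemma 4 and (A2), $\Delta(T\mid R)\subseteq\Delta(y\mid R)$. The latter set is disjoint from $D_{j-1}$, so $T\perp D_{j-1}\mid R_j$. Lemma 3 strengthens this to
$$TE_{j_i}\cdots E_{j_r}\perp D_{j_i-1}\mid R_{j_i}.\tag{4}$$

Let $X=R_{j_{i+1}}$ if $i<r$, and $X=T$ if $i=r$. In both cases $J(X)\subseteq\mathrm{An}(T)$, and in the first case also $J(X)\subseteq[j_{i+1}-1]$. Thus $J(X)\subseteq[j_i]$, and so $X\subseteq\mathrm{cl}(D_{j_i-1}E_{j_i})$. By (4), $X\perp D_{j_i-1}\mid E_{j_i}$. Rule (C) now gives
$$R_{j_{i+1}}\subseteq E_{j_i}\quad(i<r),\qquad T\subseteq E_{j_r}.$$

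Since $Q\subseteq T\cap D_t$, statement (4) gives $Q\subseteq R_{j_0}$. Conversely, $J(R_{j_0})\subseteq\mathrm{An}(T)\cap[j_0-1]\subseteq[t]$, so $R_{j_0}\subseteq D_t$. Lemma 3 applied to $T\perp D_t\mid Q$ gives $E_{j_0}\perp D_t\mid Q$. Hence $R_{j_0}\subseteq\mathrm{cl}(Q)$.

The new sequence is a scheme for three reasons:

- $R_{j_0}$ lies in both $E_{j_r}$ and $D_t$.
- Each $R_{j_{i+1}}$ lies in its new top $E_{j_i}$ and in the preceding top $E_{j_{i+1}}$.
- Every other block is still preceded by all the tops that preceded it before.

The signature is unchanged, so the scheme is exact. ■

### Proof of Theorem 1

*Invariant.* After $t$ complete passes of the loop, there is an exact scheme with the following properties.

- **(I1)** Its first $t$ blocks are the pairs $(\mathrm{cl}(Q),T)$ produced by line 6, and $\mathrm{cl}(U)=D_t$.
- **(I2)** The union of its tops is $\mathcal V$.
- **(I3)** For each $j>t$, there is a parent set $Q_j$ of $G$ with $\mathrm{cl}(Q_j)=R_j$ and $Q_j\subseteq E_{[j-1]}$. If block $j$ is active, then $|Q_j|\le k$ and $E_j$ is the closure of at most $k+1$ variables.

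For $t=0$, take the scheme of $G$.

Assume the invariant, and suppose $U\ne\mathcal V$ after line 3. Let $j$ be least with $E_j\not\subseteq U$; it exists by (I2). Line 3 has put $E_1,\dots,E_t$ into $U$, so $j>t$. By (I3), $Q_j\subseteq U$, so line 3 has also put $R_j$ into $U$. Block $j$ is therefore active. By Lemma 5, $(Q_j,Q_jv)$ is admissible for any $v\in E_j\setminus R_j$. Thus line 5 finds some pair.

Whichever pair is chosen, apply Lemma 6 to the pair $(Q,T)$ left by line 6. In the new scheme, block $t+1$ is $(\mathrm{cl}(Q),E)$ with $T\subseteq E$. By Lemma 5, every variable of $E$ was accepted when line 6 examined it. Hence $T=E$, and line 8 establishes (I1).

Property (I2) is preserved because the tops are only permuted. For (I3), give the block $(R_{j_{i+1}},E_{j_i})$ the set $Q_{j_{i+1}}$, which lies in the preceding top. The size bounds hold because all the blocks $j_i$ were active. The other blocks keep their sets.

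Each pass places a new variable, so the algorithm stops. At that point $D_t=\mathcal V$. By Lemma 2, all blocks after block $t$ are then inactive.

*Part (a).* Parents are placed before their children, so $H$ is acyclic. A call Place$(v,\Pi)$ contributes $\langle\mathrm{cl}(\Pi v)\rangle-\langle\mathrm{cl}(\Pi)\rangle$ to $\mathrm{sig}(H)$. In line 3 this is zero. In line 8 the contributions telescope to $\langle\mathrm{cl}(T)\rangle-\langle\mathrm{cl}(Q)\rangle$, since (A1) gives $T\cap U\subseteq\mathrm{cl}(Q)$ before that line. Thus $\mathrm{sig}(H)=\mathrm{sig}(G)$. Lemma 2 gives $\mathcal M(H)=\mathcal M(G)$, and this set contains $P$.

Suppose $P$ is Markovian to a subgraph of $H$ that omits an edge $x\to v$. Then $v\perp x\mid S$, where $S=\mathrm{pa}_H(v)\setminus x$.

- If $v$ is deterministic in $H$, rule (C) gives $v\in\mathrm{cl}(S)$.
- Otherwise, apply Lemma 3 to the exact scheme of $H$. The block of $v$ lies in $\mathrm{An}(v)\setminus\mathrm{An}(S)$. Hence $\mathrm{fa}_H(v)\perp x\mid S$, and so $x\in\mathrm{cl}(S)$.

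Both cases contradict the minimal choice in Place. So $H$ is harmonious.

*Part (b).* Let $P$ be Markovian to $H'$. FD-faithfulness gives $\mathcal M(H)=\mathcal M(G)\subseteq\mathcal M(H')$. For either of $H$ and $H'$, consider the Markovian distributions with support exactly $\Omega$. Their conditional tables identify this set homeomorphically with a product of open simplices, whose dimension is the number of parameters. The inclusion gives a continuous injection between these products. By invariance of domain, $H$ has at most as many parameters as $H'$.

*Part (c).* Parent sets are never revised. If $x$ is undetermined, then $x\in\mathrm{cl}(S)$ exactly when $x\in S$. For distinct undetermined $x,y$, apply the linear map $\langle X\rangle\mapsto\mathbf 1\{x,y\in X\}$ to the signature of a DAG. The result counts the variables $v$ with $\{x,y\}\subseteq\mathrm{fa}(v)$ and $\{x,y\}\not\subseteq\mathrm{pa}(v)$. This count is 1 if $x$ and $y$ are adjacent, and 0 otherwise. Now use (a).

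*Part (d).* The table needs only the tests $x\perp y\mid S$ with $x,y\notin S$ and $|S|\le k$. Exactly $\binom dk\binom{d-k}2$ of them have $x\ne y$ and $|S|=k$. There are $O(d^{k+1})$ others. Line 3 and Place add $O(d^2)$ FD tests.

Checking one pair takes $O(d^{k+2})$ time. Condition (A2) does not involve $U$, so it is checked once for each of the $O(d^{k+1})$ pairs of line 5. Rechecking (A1) over all passes takes $O(d^{k+3})$ time. Line 6 checks $O(d^2)$ pairs in total. The total time is $O(d^{2k+3})$. ■

### Proofs of the Corollaries

*Corollary 1.* Equal signatures give equal models by Lemma 2. Conversely, suppose the models are equal. The distribution $P^*$ of Lemma 1 has the same closure operator as $P$, and it is FD-faithful to both DAGs. Run BlockGrow on it with $k=d$. Theorem 1(a) gives $\mathrm{sig}(G)=\mathrm{sig}(H)=\mathrm{sig}(G')$. ■

*Corollary 2.* Every pass places a variable, because (A1) forces $v\notin U$ in line 5. Each variable is independent of its predecessors given its parents, so $P$ is Markovian to $H$. No parent can be deleted while keeping this property, so $H$ is harmonious. By weak union, a deletion that fails once also fails after further deletions, so one pass suffices. Under Theorem 1 the unguarded output is already harmonious, and the safeguard changes nothing. ■

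### Proof of Theorem 2

*Instances.* Take a prime $q\ge d$. Let the variables be the values, at $d$ distinct points, of a uniformly random polynomial of degree at most $k+1$ over $\mathbb F_q$. Any $k+2$ variables are independent and determine the rest. Hence $\mathrm{cl}(X)=X$ if $|X|\le k+1$, and $\mathrm{cl}(X)=\mathcal V$ otherwise.

Choose a $k$-set $S$ and a pair $\{x,y\}$ disjoint from it. Let $G$ be complete on $S$, give $x$ and $y$ the parent set $S$, and give every other variable the parent set $Sxy$. The distribution above is Markovian to $G$. Lemma 1 supplies a distribution with the same FDs that is FD-faithful to $G$. This gives $L=\binom dk\binom{d-k}2$ inputs covered by Theorem 1, all with the same FDs.

Call $A\perp B\mid W$ *trivial* if $A\subseteq\mathrm{cl}(W)$ or $B\subseteq\mathrm{cl}(W)$. We claim that a true nontrivial statement has $W=S$ and $\{A\setminus W,B\setminus W\}=\{\{x\},\{y\}\}$.

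By (C), every true nontrivial statement has $|AW|\le k+1$ and $|BW|\le k+1$.

Suppose $ABW$ contains some $w\notin Sxy$. In the scheme of $G$, every active block other than that of $x$ has its top inside the closed set $Sy$. By (F1) and (F3), the block of $x$ lies in $J(w)$. So does the block of $y$, by symmetry. Lemma 3 then adds each of $Sx$ and $Sy$ to one side, and the enlarged statement is still true and nontrivial. By the size bound, its two sides, each joined with $W$, are exactly $Sx$ and $Sy$. Neither contains $w$, a contradiction.

So $ABW\subseteq Sxy$. Take any $a\in A\setminus W$ and $b\in B\setminus W$, and consider two cases.

- If $a$ and $b$ are equal or adjacent, set both to one fair bit.
- If $\{a,b\}=\{x,y\}$ and some $s\in S$ lies outside $W$, set $a$, $b$ and $s$ to one fair bit.

In either case, set the rest of $Sxy$ to zero and extend to $\mathcal V$ by interpolation. The result lies in $\mathcal M(G)$ and violates the statement, contradicting FD-faithfulness. Hence $\{a,b\}=\{x,y\}$ and $W=S$, which proves the claim.

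*Adversary.* Answer "true" to trivial tests and "false" to all others. By the claim, each answer is wrong for at most one instance. If the algorithm stops after at most $L-2$ tests, two instances agree with all answers and receive the same output. Their models must then be equal. So the first instance satisfies the statement $x\perp y\mid S$ of the second, contradicting the claim. ■

### Proof of Theorem 3

The proof of Theorem 1 needs line 3 only to put $E_1,\dots,E_t$ and $\mathrm{cl}(Q_j)$ into $U$. Each of these sets is now the closure of at most $k+1$ placed variables, so the local rule does this as well. The replacement for $T$ exists by (I3) and Lemma 6, and it leaves $\mathrm{cl}(T)$ unchanged. Parts (a)–(c) follow as before.

Every call of Place has $|\Pi|\le2k$. This bounds the in-degree by $2k$ and the tests of Place by $2k+1$ variables. Place makes $O(d)$ tests in total for fixed $k$. Every other test involves at most $k+2\le2k+1$ variables, and there are $O(d^{k+2})$ such tests.

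There are at most $(cd+1)^{2k+1}$ assignments to sets of at most $2k+1$ variables. By Hoeffding's inequality, all their empirical probabilities are within $\gamma/9$ of the truth, except with probability at most
$$2(cd+1)^{2k+1}e^{-2N\gamma^2/81}\le\delta.$$
In that case every empirical gap is within $4\gamma/9<\gamma/2$ of the true gap, so every test is answered correctly. ■
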